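# Can an independent volatility factor hide the appreciation rate?

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G35, 60G30, 91G10.

*Key words and phrases.* Partial information, nonlinear filtering, signal dependent noise, leverage, interest rate spread, value of information.

**Abstract**

We consider a stock whose volatility is a real analytic function of its unobserved appreciation rate and of an independent factor with bounded paths. The rate is a nondegenerate diffusion having constant correlation $\kappa\in(-1,1)$ with the price noise. If $\kappa\ne0$, prices determine the rate for every factor and every initial law exactly when the volatility function has no translation symmetry. If $\kappa=0$, the same holds for factors that are Hölder of order above $1/2$, once reflections are excluded too. In contrast, we construct one arbitrarily small factor, Hölder of every order below $1/2$, under which the filter at $\kappa=0$ has a density for every such volatility function that depends on the factor. Consequently, the optimal logarithmic utility under a saving/borrowing spread can be constant in $\kappa\neq0$ and drop at $\kappa=0$.

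## 1 Introduction

The portfolio rules of Merton [7] require the appreciation rate of the stock, which is not quoted in the market. Xiong and Yang [12] treated an investor who must infer it from prices and who borrows at a higher rate than she saves. In their model the volatility is $\sigma(\mu_t,\rho_t)$, where $\mu_t$ is the appreciation rate and $\rho_t$ is an *arbitrary* independent process. The volatility can be read from the price, so it leaks information on $\mu_t$, while $\rho_t$ obscures that information. The *aim* of this article is to decide which effect prevails.

Crisan, Kouritzin and Xiong [4] showed that signal dependent observation noise confines the filter to a level set of the volatility. Clark and Crisan [3] showed that a real analytic function of a Brownian motion determines that motion exactly when the function has no isometric symmetry. Their theorem is the closest predecessor of our Theorem 2.2. In both works the whole unobserved state is a diffusion with known dynamics, whereas $\rho$ here need not be Markov, a semimartingale, or continuous.

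In the opposite direction, let $B^H$ be a fractional Brownian motion with $H<1/2$. Adding an independent Brownian motion to it gives a process equivalent in law to $B^H$ exactly when $H<1/4$ (van Zanten [10], following Cheridito [1]; see also Chong, Delerue and Li [2]). This way of hiding a signal depends on additivity. If $\rho=B^H$, the $1/H$-variation of $\sigma(\mu_t,\rho_t)$ discloses $|\partial_\rho\sigma|$ as well. For

$$\sigma(\mu,e)=(2+\tanh\mu)(2+\tanh e),\tag{1.1}$$

this leaves at most two candidates for $\mu_t$, however small $H$ is. Our main result is a factor that works for all analytic volatility functions at once and is almost as regular as Brownian motion.

We use the model of [12] with constant correlation. For $0\le t\le T$,

$$dS_t=\mu_tS_t\,dt+\sigma_tS_t\,dW^1_t,\qquad \sigma_t=\sigma(\mu_t,\rho_t),\tag{1.2}$$

$$d\mu_t=b(\mu_t)\left(\kappa\,dW_t^1+\sqrt{1-\kappa^2}\,dW_t^2\right)+c(\mu_t)\,dt.\tag{1.3}$$

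The following assumptions hold throughout.

- The Brownian motions $W^1,W^2$ and the variable $\mu_0\in L^2$ are independent, $S_0>0$ is constant, and $|\kappa|<1$.
- The functions $b$ and $c$ are Lipschitz.
- The functions $b$ on $\mathbb R$ and $\sigma$ on $\mathbb R\times\mathbb R^d$ are real analytic and lie between two positive constants.
- The *factor* $\rho$ is a measurable $\mathbb R^d$-valued process with bounded paths, independent of $(\mu_0,W^1,W^2)$.

Let $\mathcal G_t$ be the completed filtration of $S$, and let $U_t$ be the conditional law of $\mu_t$ given $\mathcal G_t$. Let $\mathcal F_t$ be the completed filtration generated by $\mu_0$, the whole path of $\rho$, and $W^1,W^2$ up to time $t$. We work in the coordinate $x=\int_0^\mu dy/b(y)$ and write $s(x,e)=\sigma(\mu,e)$. The process corresponding to $\mu_t$ is $x_t$.

**Definition 1.1.** *i) A* symmetry *of $\sigma$ is a map $\phi(x)=a\pm x$, other than the identity, such that for some $e,e'\in\mathbb R^d$,*
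$$s(x,e)=s(\phi(x),e')\quad\text{for all }x.$$
*ii) The rate is* revealed *if $\mu_t$ is $\mathcal G_t$-measurable for each $t\in(0,T]$.*

*iii) The rate is* hidden *if, for each $t\in(0,T]$, $U_t$ has a density almost surely.*

Section 2 gives the exact conditions under which the rate is always revealed. Section 3 constructs the factor that hides it when $\kappa=0$. Section 4 returns to the investor.

## 2 Filtering setup and the revealed case

As in [12], put $\nu_t=\int_0^t\sigma_u^{-1}d\log S_u$. This process is $\mathcal G_t$-adapted, and $S$ is a functional of $\nu$ and the volatility path. Define $B$ by

$$x_t=x_0+\kappa\nu_t+\sqrt{1-\kappa^2}\,B_t.\tag{2.1}$$

By Itô's formula and Gronwall's inequality, $(\nu,B)$ is $W=(W^1,W^2)$ plus a drift bounded by $C(1+|x_0|+\sup_{u\le t}|W_u|)$. Under such a linear bound the Girsanov exponential is a martingale ([6], Corollary 3.5.16, applied given $\mathcal F_0$). Hence there is $Q\sim P$, equal to $P$ on $\mathcal F_0$, under which $(\nu,B)$ is an $\mathcal F_t$-Brownian motion. In this section we work under $Q$.

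Call a smooth function $f(x,e)$ *observable* if $f(x_t,\rho_t)$ equals a $\mathcal G_t$-progressive process $dt\otimes dQ$-a.e. By differentiation from the left, it suffices that $\int_0^tf(x_u,\rho_u)du$ be adapted. The quadratic variation of $\log S$ shows that $s$ is observable.

The first part of the next lemma uses the covariation familiar from the estimation of leverage [11]. The point is that it needs no regularity of $\rho$.

**Lemma 2.1.** *Let $f$ and $g$ be observable.*

*i) If $\kappa\ne0$, then $\partial_xf$ is observable.*

*ii) If the paths of $\rho$ are Hölder of order above $1/2$, then $\partial_xf\,\partial_xg$ is observable.*

Proof: Let $\Delta$ denote the increment along $(x,\rho,\nu)$ over $[u,u+h]$. For i), it is enough to show that, in probability as $h\downarrow0$,

$$\frac1h\int_0^{t-h}\Delta f\,\Delta\nu\,du\to\kappa\int_0^t\partial_xf(x_u,\rho_u)\,du.\tag{2.2}$$

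Since the paths are bounded, we may prove this limit for $f$ of compact support. If $M_u$ is $\mathcal F_{u+h}$-measurable and $\mathbb E(M_u|\mathcal F_u)=0$, then

$$\mathbb E\Big(\int M_u\,du\Big)^2\le2h\int\mathbb EM_u^2\,du.\tag{2.3}$$

Write
$$\Delta f=\delta_u+\partial_xf(x_u,\rho_{u+h})\Delta x+O(|\Delta x|^2),\qquad \delta_u=f(x_u,\rho_{u+h})-f(x_u,\rho_u).$$
Both $\delta_u$ and $\partial_xf(x_u,\rho_{u+h})$ are $\mathcal F_u$-measurable. Continuity of translation in $L^2$ gives $\mathbb E\int(1\wedge|\Delta\rho|^2)du\to0$. Thus (2.3) with $M_u=\delta_u\Delta\nu/h$ shows that the first term contributes nothing in the limit.

In the second term, (2.3) lets us replace $\Delta x\Delta\nu/h$ by $\kappa$. Continuity of translation then lets us replace $\rho_{u+h}$ by $\rho_u$. The third term contributes $O(\sqrt h)$ in $L^1$. This gives (2.2).

For ii), we have $\Delta f=\partial_xf(x_u,\rho_u)\Delta x+O(|\Delta x|^2+|\Delta\rho|)$, and $h^{-1}\int(|\Delta x|^4+|\Delta\rho|^2)du\to0$ in probability. The Cauchy–Schwarz inequality and (2.3) yield $h^{-1}\int\Delta f\Delta g\,du\to\int\partial_xf\,\partial_xg\,du$. $\square$

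**Theorem 2.2.** *i) Let $\kappa\ne0$. The rate is revealed for every factor and every law of $\mu_0$ if and only if no translation is a symmetry of $\sigma$.*

*ii) Let $\kappa=0$. The rate is revealed for every factor that is Hölder of order above $1/2$ and every law of $\mu_0$ if and only if $\sigma$ has no symmetry.*

Proof: We begin with sufficiency in i). By Lemma 2.1, every component of $J=(\partial_x^ks)_{k\ge0}$ is observable. If $J(x,e)=J(x',e')$, analyticity gives $s(x+y,e)=s(x'+y,e')$ for all $y$, so $x=x'$. Thus $x$ is a function of $J(x,e)$. This function is Borel, because the image of $\{x\le a\}$ under $J$ is $\sigma$-compact. Hence $x$ is observable, and by continuity $x_t$ is $\mathcal G_t$-measurable for $t>0$.

For sufficiency in ii), let $Df=\partial_xs\,\partial_xf$ and $J=(D^ks)_{k\ge0}$, whose components are observable. We have $Ds=(\partial_xs)^2$ and, for $k\ge2$,
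$$D^ks=2(\partial_xs)^k\partial_x^ks+\text{a polynomial in }\partial_xs,\dots,\partial_x^{k-1}s.$$
Suppose $J(x,e)=J(x',e')$ and $\partial_xs(x,e)\ne0$. Reflecting $s(\cdot,e')$ about $x'$ does not change $J(x',e')$. After such a reflection, if needed, the first derivatives agree, and then all derivatives agree by induction. Therefore $s(x+y,e)=s(x'\pm y,e')$, which forces $x=x'$.

No function $s(\cdot,e)$ is constant, and $x_t$ has a density and is independent of $\rho$. So $\partial_xs(x_t,\rho_t)\ne0$ a.s. for $t>0$. We conclude as before, working on the set $\{\partial_xs\neq0\}$.

For necessity, let $s(\cdot,e)=s(\phi(\cdot),e')$, where the symmetry $\phi$ is a translation if $\kappa\neq0$. Choose $y\ne\phi(y)$. Take $x_0$ uniform on $\{y,\phi(y)\}$, and take $\rho$ constant in time and uniform on $\{e,e'\}$. By (2.1), the law of $(S,\phi(x_t))$ given $\{x_0=y,\rho=e\}$ equals that of $(S,x_t)$ given $\{x_0=\phi(y),\rho=e'\}$. If $x_t$ were a function of $S$, we would have $\phi(x_t)=x_t$ a.s. on the first event. This is impossible. $\square$

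**Remark 2.3.** i) Symmetries are exceptional. Let $f_j=\tanh^{2j-1}$ for $j\le2d+2$. Then $s\exp(\sum\theta_jf_j(x))$ has no symmetry for almost every $\theta\in\mathbb R^{2d+2}$.

Indeed, a combination of the $f_j$ that is invariant under some $\phi\ne\mathrm{id}$ is even or periodic. It is also odd and has a limit at infinity, so it vanishes. Hence the functions $f_j\circ\phi-f_j$ are linearly independent. Evaluating the logarithm of a symmetry relation at $2d+2$ suitable rational points expresses $\theta$ smoothly in terms of $(a,e,e')\in\mathbb R^{2d+1}$. Countably many such images form a null set.

ii) Example (1.1) with $b=1$, $c=0$ has no symmetry, so $U_t=\delta_{\mu_t}$ when $\kappa\neq0$. Then $\langle U_t,f\rangle$ has quadratic variation $\int f'(\mu_t)^2dt$, whereas equation (2.2) of [12] would give $\kappa^2$ times this. So Theorem 2.1 of [12] does not hold in its stated generality. The portfolio rule of [12] is unaffected.

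## 3 A universal factor that hides the rate

**Theorem 3.1.** *For every $\varepsilon>0$ there is a factor $\rho$, whose law depends only on $\varepsilon$, $d$ and $T$, with the following properties.*

*i) $\sup_t|\rho_t|\le\varepsilon$, and the paths of $\rho$ are Hölder of every order below $1/2$.*

*ii) If $\kappa=0$, the rate is hidden for all $b$, $c$, $\mu_0$ and every $\sigma$ that is not a function of $\mu$ alone.*

The condition on $\sigma$ is needed, since a nonconstant analytic function of $\mu$ alone confines $U_t$ to a countable set.

The factor is an infinite composition of small random polynomial maps, one for each dyadic time scale. The fluctuation of $x$ at a given scale can be transferred, almost exactly, to the coefficients of the map at that scale. To first order it averages out. To second order it changes the covariance of the coefficients, and we conceal this change by making the covariance random.

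Two ingredients are borrowed. Truncating on shrinking domains and passing the error to the next step comes from KAM and Nash–Moser iteration [8]. The cancellation under a symmetric prior is standard in testing theory [5].

### 3.1 Construction

Put
$$a_n=2^{\sqrt n-n/2},\qquad\alpha_n=n^{12}a_n,\qquad\epsilon_n=e^{-n^2/3},\qquad N=2n^6+1.$$
Let $\mathcal I_n$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-n}$. For $I\in\mathcal I_n$ with centre $t_I$, set $\tau=2^n(t-t_I)$ and define subsets of $\mathbb C^2$ by
$$D_I=\{(t,z):|\tau|<1,\ |z|<\tfrac1n\},\qquad D_I'=\{(t,z):|\tau|<\tfrac34,\ |z|<\tfrac1{n+1/2}\}.$$
Functions will be defined separately on each $D_I$ and need not agree on overlaps.

Let $K\in\mathcal I_{n-1}$. A *pair* $f$ on $K$ consists of a bounded holomorphic function on $D_I$ for each half $I$ of $K$, such that the values at $z=0$ vanish at the ends of $K$ and agree at $t_K$. One example is the tent function $\Lambda_K$ of height one, with each affine half continued analytically.

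Every pair has a unique expansion in $\Lambda_K$ and, on each half, the functions
$$(\tau^2-\tfrac14)\tau^k,\qquad\tau^k(nz)^l,\qquad k\ge0,\ l\ge1.$$
Its coefficients are bounded by $4\|f\|_\infty$. This follows from Cauchy's estimate, applied to $f$ and to $(f(t,0)-f(t_K,0)\Lambda_K(t))/(\tau^2-\frac14)$.

Let $\Pi f\in\mathbb C^N$ list the coefficient of $\Lambda_K$ and those with $k,l<n^3$. For $q\in\mathbb C^N$, let $\chi_q$ be $a_n$ times the finite expansion with coefficients $q$. We use the maximum norm on $\mathbb C^N$. Summing geometric series gives, for large $n$,

$$|f-\chi_{\Pi f/a_n}|\le\epsilon_n\|f\|_\infty\quad\text{on }D_I'.\tag{3.1}$$

The left side vanishes when $z=0$ and $t$ is an end of $I$. Also, if $|q|\le2n$,

$$|\chi_q|,\quad|\partial_z\chi_q|,\quad2^{-n}|\partial_t\chi_q|\ \le\ \alpha_n\quad\text{on }D_I.\tag{3.2}$$

Choose $n_0$ so that (3.1), (3.2) and $\alpha_n\le1/(2n^2)$ hold for $n>n_0$, and so that $\sum_{n>n_0}\alpha_n\le\min(\varepsilon/2,1/20)$. Then $(t,z)\mapsto(t,z+\chi_q(t,z))$ maps $D_I$ into $D_K'$ whenever $|q|\le 2n$.

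We now choose the coefficients. For $n>n_0$ and $J\in\mathcal I_0\cup\dots\cup\mathcal I_{n-1}$, let $M_J^n$ be a symmetric $N\times N$ matrix. Its entries on and above the diagonal are centred normal with variance $n^{-18}$, and all these variables are independent. For $K\in\mathcal I_{n-1}$, put
$$A_K=\sum_{J\supseteq K}M_J^n,\qquad\Sigma(A)=\mathrm{Id}+A\,1_{\{\|A\|\le1/2\}},$$
where $\|A\|$ is the spectral norm. Given all the matrices, draw independent centred normal vectors $q_K$ with covariances $\Sigma(A_K)$, and replace $q_K$ by $0$ if $|q_K|>n$.

Set $\Phi_{n_0}(t,z)=z$ and, on $D_I$ for each half $I$ of $K$,

$$\Phi_n(t,z)=\Phi_{n-1}\big(t,z+\chi_{q_K}(t,z)\big).\tag{3.3}$$

Since $\alpha_{n+1}/\alpha_n\to2^{-1/2}$, the chain rule gives, for $n_0\le i\le n$,

$$|\partial_z\Phi_n-1|\le\tfrac1{10},\qquad|\Phi_n-\Phi_i|\le2\sum_{k>i}\alpha_k\le C\alpha_i,\qquad|\partial_t\Phi_n|\le C2^n\alpha_n.\tag{3.4}$$

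**Lemma 3.2.** *The process $Z_t=\lim_n\Phi_n(t,0)$, $0\le t\le1$, is bounded by $\varepsilon$ and Hölder of every order below $1/2$. For non-dyadic $t$, the law of $Z_t$ has no atoms.*

Proof: The function $\chi_q(t,0)$ is continuous on $K$ and vanishes at its ends. By induction, $\Phi_n(t,0)$ is well defined and continuous on $[0,1]$. Then (3.4) gives $|Z|\le\varepsilon$, and $|Z_t-Z_u|\le C\alpha_n$ for $|t-u|\le2^{-n}$.

For non-dyadic $t\in K$, we have $Z_t=\Phi_{n-1}(t,z+\chi_{q_K}(t,z))$, where $z$ depends only on later levels. This is strictly increasing in the coefficient of $\Lambda_K$. Before truncation, that coefficient has a density given all the other variables. So the mass of an atom is at most the probability that $q_K$ was truncated, which tends to zero as $n\to\infty$. $\square$

### 3.2 The conditional law of the signal

**Proposition 3.3.** *Let $x$ be a Brownian motion on $[0,1]$ with any initial law, independent of the variables above. Let $s$ be real analytic on $\mathbb R^2$ with $\partial_es\not\equiv0$, and put $Y_t=s(x_t,Z_t)$. For non-dyadic $t_*\in(0,1)$, the conditional law of $x_{t_*}$ given the path $Y$ is a.s. absolutely continuous.*

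Proof: Let $\mathcal N\subset C[0,1]\times\mathbb R$ be a Borel set whose sections in $\mathbb R$ are all Lebesgue null. We must show that $P((Y,x_{t_*})\in\mathcal N)=0$.

*Step 1: Localization.* By analyticity and Lemma 3.2, $\partial_es(x_{t_*},Z_{t_*})\ne0$ a.s. Cover $\{\partial_es\ne0\}$ by countably many squares $O$ of the following kind. The square is the real part of a polydisc of radius $\delta$ with real centre. On the concentric polydisc of radius $3\delta$, $s$ is bounded and holomorphic and, after division by a real constant, $|\partial_es-1|\le1/10$. It suffices to work on the event $\{(x_{t_*},Z_{t_*})\in O\}$ for one such square.

Let $x^n$ interpolate $x$ linearly on the grid of mesh $2^{-n}$. On $K\in\mathcal I_{n-1}$ we have $x^n=x^{n-1}+\beta_K\Lambda_K$, where the $\beta_K$ are independent centred normal variables of variance $2^{-n-1}$.

Fix a large $m$, and let $I_*\in\mathcal I_m$ contain $t_*$. Let $\Theta$ consist of $x_0$, $x_1$, and all $\beta_K,q_K,M_J^n$ indexed by intervals not contained in $I_*$. Then $\Theta$ determines $x^m$, $\Phi_m$, and $Y$ outside $I_*$. Given $\Theta$, the arrays
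$$q^{(n)}=(q_K:K\in\mathcal I_{n-1},\ K\subseteq I_*),\qquad n>m,$$
are independent. Denote their conditional laws by $\lambda_n(\Theta)$. Also put $\beta^*=(\beta_K:t_*\in K\subseteq I_*)$, which is independent of $\Theta$.

Let $\Omega_m$ be the $\Theta$-measurable event on which $(x^m,\Phi_m)$ maps $D_{I_*}$ into the polydisc of radius $\delta$ and the increment of $x$ over $I_*$ is at most $m2^{-m/2}$ in size. By (3.4) and the continuity of $x$,

$$P\big(\{(x_{t_*},Z_{t_*})\in O\}\setminus\Omega_m\big)\to0.\tag{3.5}$$

In Steps 2–4 we work on $\Omega_m$ and inside $I_*$. For $n>m$ we build $x^n$ from the truncated variables $\bar\beta_K=\beta_K1_{\{|\beta_K|\le n2^{-n/2}\}}$. This changes the path with probability at most $\sum_{n>m}2^{n+1}e^{-n^2}$.

For large $m$, every argument of $s$ below lies in the polydisc of radius $2\delta$. We write $f\lesssim g$ if $f\le Cn^Cg$ with a deterministic $C$ independent of $m$ and $n$.

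*Step 2: Transferring the signal to the coefficients.* Let $F_n(t,z)=s(x_t^n,\Phi_n(t,z))$. We shall construct real vectors $\hat q_K$ with $|\hat q_K|\le2n$ such that the functions

$$G_m=F_m,\qquad G_n(t,z)=G_{n-1}\big(t,z+\chi_{\hat q_K}(t,z)\big)\tag{3.6}$$

satisfy, for $I\in\mathcal I_n$,

$$|F_n-G_n|\le\epsilon_n\ \text{ on }D_I',\qquad F_n(t,0)=G_n(t,0)\ \text{ at the ends of }I.\tag{3.7}$$

For any such vectors, (3.2) and the chain rule give $|\partial_zG_n-1|\le1/4$ on $D_I$.

Suppose (3.7) holds at level $n-1$, and let $I$ be a half of $K\in\mathcal I_{n-1}$. Take complex parameters with
$$|q|<2n,\qquad|\beta|<\omega_n:=2^{(\sqrt n-n)/2}.$$
For $(t,z)\in D_I$, put $z'=z+\chi_q(t,z)$ and consider the equation

$$G_{n-1}(t,z'+u)=s\big(x_t^{n-1}+\beta\Lambda_K(t),\ \Phi_{n-1}(t,z')\big).\tag{3.8}$$

As $(t,z')\in D_K'$, the right side differs from $G_{n-1}(t,z')$ by at most $C|\beta|+\epsilon_{n-1}$. The contraction principle on $|u|\le1/(2n^2)$ gives a unique solution there. It is holomorphic in $(t,z,q,\beta)$, is real for real arguments, and satisfies $|u|\le C(|\beta|+\epsilon_{n-1})$.

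When $z=0$ and $t$ is an end of $K$, (3.7) gives $u=0$. At $(t_K,0)$, both halves give the same equation. Thus $u$ is a pair on $K$. Define
$$\Psi_K(q,\beta)=\Pi u/a_n,\qquad\hat q_K=q_K+\Psi_K(q_K,\bar\beta_K).$$
Here $|\Psi_K|\le C2^{-\sqrt n/2}\le1/2$, so $|\hat q_K|\le 2n$. At $(q,\beta)=(q_K,\bar\beta_K)$, (3.8) and (3.6) read
$$F_n(t,z)=G_{n-1}(t,z'+u),\qquad G_n(t,z)=G_{n-1}(t,z'+\chi_{\Pi u/a_n}).$$
Hence (3.1) and the observation after it give (3.7) at level $n$.

Consequently, if no $\beta_K$ was truncated, then $Y_t=\lim_nG_n(t,0)$ on $I_*$. In that case *the path $Y$ is a Borel function of $\Theta$ and the $\hat q_K$.*

*Step 3: Linearization.* On $D_K$, put
$$v_K(t,z)=\frac{\partial_xs(x_t^{n-1},\Phi_{n-1}(t,z))}{\partial_zF_{n-1}(t,z)}.$$
Let $K,K'\in\mathcal I_{n-1}$ lie in a common $J\in\mathcal I_i$, where $m\le i\le n-1$. The last two bounds in (3.4) also hold for $x^n$, up to a constant. Therefore $(x^{n-1},\Phi_{n-1})$ differs by at most $C\alpha_i$ between $(t,z)\in D_K$ and $(t',z)\in D_{K'}$, as we see by comparing both values with level $i$ on $D_J$. Applying Cauchy's estimate in $z$, we get

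$$|v_K(t,z)-v_{K'}(t',z)|\lesssim a_i\qquad\text{for }|z|<1/n.\tag{3.9}$$

Cauchy's estimate also gives $|\partial_z^2G_{n-1}|\lesssim1$ on the convex hull of $z,z',z'+u$. With (3.7), it gives $|\partial_z(G_{n-1}-F_{n-1})(t,z)|\lesssim\epsilon_{n-1}$ on $D_I$. Expand both sides of (3.8) to first order, using $|z'-z|+|u|+|\beta|\lesssim a_n$ and (3.9) with $K=K'$. The result is
$$|u-\beta\Lambda_K(t)v_K(t_K,z)|\lesssim a_n|\beta|+\epsilon_{n-1}.$$
Let $V_K=\Pi[\Lambda_K(t)v_K(t_K,z)]\in\mathbb R^N$. Then

$$|\Psi_K(q,\beta)-\beta V_K/a_n|\lesssim|\beta|+2^{-n},\tag{3.10}$$

$$|V_K|\le C,\qquad|V_K-V_{K'}|\lesssim a_i.\tag{3.11}$$

By (3.10) and Cauchy's estimate, the entries of $\partial_q\Psi_K$ are $\lesssim|\beta|+2^{-n}$ on $|q|\le n$.

*Step 4: The law of the new coefficients.* Let $\mathcal H_n$ be generated by $\Theta$, $\beta^*$, and the $\beta_K,q_K$ with $K\in\mathcal I_i$, $i<n-1$. It determines $\Psi_K$ and $V_K$ for $K\in\mathcal I_{n-1}$. We claim that

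$$\mathbb E\Big[1_{\Omega_m}\big\|\mathrm{Law}(\hat q^{(n)}|\mathcal H_n)-\lambda_n(\Theta)\big\|_{TV}\Big]\lesssim2^{-\sqrt n/2}.\tag{3.12}$$

First condition also on the matrices $M_J^n$. The $\hat q_K$ are then independent. Let $p$ be the centred normal density with covariance $\Sigma=\Sigma(A_K)$. We compare $\hat q_K$ with $\tilde q_K=g+\beta'V_K/a_n$, where $g$ has density $p$ and $\beta'$ is an independent variable with the unconditional law of $\beta_K$. Thus $\tilde q_K$ is centred normal with covariance

$$\Sigma(A_K)+\gamma_nV_KV_K^\top,\qquad\gamma_n=\tfrac124^{-\sqrt n}.\tag{3.13}$$

For real $y$ with $|y|\le n-1$ and complex $|\beta|<\omega_n$, the equation $q+\Psi_K(q,\beta)=y$ has, by contraction, a unique solution in $|q|\le n$. This solution is holomorphic in $\beta$ and real for real $\beta$. In terms of it, put
$$L(\beta)=\tfrac12\big(y^\top\Sigma^{-1}y-q^\top\Sigma^{-1}q\big)-\operatorname{tr}\log\big(\mathrm{Id}+\partial_q\Psi_K(q,\beta)\big).$$
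Define $\tilde L$ in the same way, with $\beta V_K/a_n$ in place of $\Psi_K$. Step 3 gives, uniformly in $y$,

$$|L|+|\tilde L|\lesssim|\beta|/a_n+2^{-n},\qquad|L-\tilde L|\lesssim|\beta|+2^{-n}.\tag{3.14}$$

In particular, $|L|,|\tilde L|\le1$ when $m$ is large.

Suppose $t_*\notin K$, so that $\beta_K$ has not been conditioned on. Up to errors $O(e^{-n^2/4})$ in total variation, which come from normal tails, the laws of $\hat q_K$ and $\tilde q_K$ are carried by the cube $|y|\le n-1$. By a change of variables, their densities there are $p\,\mathbb Ee^{L(\bar\beta_K)}$ and $p\,\mathbb Ee^{\tilde L(\bar\beta_K)}$.

By (3.14), the holomorphic function $e^L-e^{\tilde L}$ is $\lesssim2^{-n}$ at $0$ and $\lesssim\omega_n$ on its disc. Moreover $\bar\beta_K$ is symmetric, with $|\bar\beta_K|\le n2^{-n/2}\le\omega_n/2$. So the linear Taylor term has mean zero, and
$$\big|\mathbb E\big(e^{L(\bar\beta_K)}-e^{\tilde L(\bar\beta_K)}\big)\big|\lesssim2^{-n}+\omega_n\frac{2^{-n}}{\omega_n^2}\lesssim2^{-(n+\sqrt n)/2}.$$
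Both densities are at least $e^{-1}p$. Hence the squared Hellinger distance between the two laws is $\lesssim2^{-n-\sqrt n}$.

For the one interval $K$ containing $t_*$, the value $\bar\beta_K$ is fixed. There the first bound in (3.14) gives a squared Hellinger distance $\lesssim4^{-\sqrt n}$.

Squared Hellinger distance is subadditive over products, and there are at most $2^n$ intervals. So the law of $\hat q^{(n)}$ is within $\lesssim2^{-\sqrt n/2}$, in total variation, of the product of the normal laws (3.13).

Now average over the matrices. Each entry of $A_K$ has variance $n^{-17}$. Outside an event of unconditional probability $O(e^{-n^2/4})$, all $\|A_K\|\le1/4$, and (3.13) then equals $\Sigma(A_K+\gamma_nV_KV_K^\top)$.

For $J\subseteq I_*$, let $\Gamma_J=\gamma_nV_KV_K^\top$, where $K$ is the leftmost interval of $\mathcal I_{n-1}$ in $J$. Translate $M_{I_*}^n$ by $\Gamma_{I_*}$. For $J\subsetneq I_*$ with parent $J^+$, translate $M_J^n$ by $\Gamma_J-\Gamma_{J^+}$. These translations are $\mathcal H_n$-measurable, and they add exactly $\gamma_nV_KV_K^\top$ to each $A_K$.

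By (3.11), their total squared Euclidean norm, divided by the variance $n^{-18}$, is
$$\lesssim\gamma_n^2\Big(1+\sum_{i<n}2^ia_i^2\Big)\lesssim4^{-\sqrt n}.$$
The translated matrices are independent of $\mathcal H_n$ and normal, so their law changes by $\lesssim2^{-\sqrt n}$ in total variation. Without the translation, the mixture of normal laws is $\lambda_n(\Theta)$, up to a truncation error $O(e^{-n^2/4})$. This proves (3.12).

*Step 5: Conclusion.* The arrays $\hat q^{(k)}$ with $k<n$ are $\mathcal H_n$-measurable. Replace the conditional laws by $\lambda_n(\Theta)$ one level at a time. By (3.12), this changes the joint law of $(\Theta,\beta^*,\hat q)$ on $\Omega_m$ by at most
$$\sum_{n>m}Cn^C2^{-\sqrt n/2}$$
in total variation, which tends to zero as $m\to\infty$.

Under the new law, $\beta^*$ is independent of $(\Theta,\hat q)$. We have
$$x_{t_*}=x_{t_*}^m+\sum_{t_*\in K\subseteq I_*}\beta_K\Lambda_K(t_*),$$
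and the sum is a nondegenerate normal variable determined by $\beta^*$. So under the new law $x_{t_*}$ has a density given $(\Theta,\hat q)$. The path formed from $(\Theta,\hat q)$ in Step 2, paired with $x_{t_*}$, then lies in $\mathcal N$ with probability zero.

Under the original law it follows that $P(\Omega_m\cap\{(Y,x_{t_*})\in\mathcal N\})\to0$. Together with (3.5), this completes the proof. $\square$

Proof of Theorem 3.1: Take $\vartheta$ uniform on $(1/2,1)$ and $\mathbf e$ uniform on the unit sphere of $\mathbb R^d$, independent of each other and of everything else. Put
$$\rho_t=Z_{\vartheta t/T}\,\mathbf e.$$
Lemma 3.2 gives i).

The zero set of a nonzero analytic function is null, so $s(x,z\mathbf e)$ depends on $z$ for almost every $\mathbf e$. For fixed $t\in(0,T]$, the time $\vartheta t/T$ is a.s. non-dyadic. Under $Q$, extend $x$ to a Brownian motion on $[0,2T]$, condition on $(\vartheta,\mathbf e)$, and use Brownian scaling. Proposition 3.3 shows that $x_t$ has a density given the volatility path.

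Since $\kappa=0$, (2.1) shows that $\nu$ is independent of $(x,\rho)$ under $Q$. So $x_t$ still has a density when $\nu$ is given too, and hence it has one given $\mathcal G_t$. This property passes to the equivalent measure $P$, and from $x_t$ to $\mu_t$. $\square$

## 4 Optimal strategy and the value of information

Let $0<r_t<R_t$ be bounded deterministic saving and borrowing rates. As in [12], $\xi_t,\eta_t,\zeta_t$ are the proportions of the wealth $X_t$ held in stock, borrowed and saved. They satisfy $\xi_t-\eta_t+\zeta_t=1$ and $\eta_t,\zeta_t\ge0$. We require $\mathbb E\int_0^T(\xi_t^2+\eta_t)dt<\infty$. Then

$$\mathbb E\log X_T=\log X_0+\mathbb E\int_0^T\Big(r_t+(\mu_t-r_t)\xi_t-(R_t-r_t)\eta_t-\tfrac12\sigma_t^2\xi_t^2\Big)dt.\tag{4.1}$$

Let $\mathcal V(\kappa)$ and $\mathcal V^{\rm full}$ be the suprema of (4.1) over $\mathcal G_t$-progressive and $\mathcal F_t$-progressive strategies, respectively.

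Denote by $g_t(y)$ the maximum of the integrand when $\mu_t$ is replaced by $y$. As found in [12, Theorem 3.2], it is attained at $\eta=(\xi-1)^+$ and

$$\xi=g_t'(y)=\operatorname{median}\Big\{\frac{y-R_t}{\sigma_t^2},\ 1,\ \frac{y-r_t}{\sigma_t^2}\Big\}.\tag{4.2}$$

Let $m_t=\mathbb E(\mu_t|\mathcal G_t)$. Since the volatility is observable, conditioning in (4.1) gives
$$\mathcal V(\kappa)=\log X_0+\mathbb E\int_0^Tg_t(m_t)\,dt,\qquad\mathcal V^{\rm full}=\log X_0+\mathbb E\int_0^Tg_t(\mu_t)\,dt.$$
The law of $(\mu,\rho)$ does not depend on $\kappa$, so neither does $\mathcal V^{\rm full}$.

**Theorem 4.1.** *Suppose that no translation is a symmetry of $\sigma$.*

*i) For every factor and every $\kappa\ne0$, the optimal strategy is (4.2) with $y=\mu_t$, and $\mathcal V(\kappa)=\mathcal V^{\rm full}$.*

*ii) If $\sigma$ is not a function of $\mu$ alone and $\rho$ is the factor of Theorem 3.1, then $\mathcal V(0)<\mathcal V^{\rm full}$, whatever the spread.*

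Proof: Part i) follows from Theorem 2.2. For ii), apply Taylor's formula to $g_t$ at $m_t$. The linear term has mean zero, so
$$\mathcal V^{\rm full}-\mathcal V(0)=\mathbb E\int_0^T\!\!\int_{m_t}^{\mu_t}\frac{\mu_t-y}{\sigma_t^2}\,1_{\{y\notin[r_t+\sigma_t^2,\,R_t+\sigma_t^2]\}}\,dy\,dt.$$
The inner integral is nonnegative, and it is positive if $\mu_t<0$ and $\mu_t\ne m_t$. For $t>0$, the first event has positive probability because $P\sim Q$. The second has probability one by Theorem 3.1. $\square$

**Remark 4.2.** (i) For a generic volatility function, in the sense of Remark 2.3, any nonzero correlation makes outside information about the appreciation rate worthless to this investor. At zero correlation, an arbitrarily small factor can give that information a positive value.

(ii) The factor of Theorem 3.1 is a worst case, not a proposed market model. The results concern continuous observation of prices. They do not cover non-analytic volatility or a state dependent correlation, and at $\kappa=0$ they leave open the case of general semimartingale factors.

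## References

[1] P. Cheridito (2001). Mixed fractional Brownian motion. *Bernoulli* **7**, 913–934.

[2] C. Chong, T. Delerue and G. Li (2021). When frictions are fractional: rough noise in high-frequency data. arXiv:2106.16149.

[3] M. Clark and D. Crisan (2024). The identification of diffusions from imperfect observations. Preprint.

[4] D. Crisan, M. Kouritzin and J. Xiong (2009). Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* **14**, 1863–1883.

[5] Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[6] I. Karatzas and S. E. Shreve (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

[7] R. C. Merton (1971). Optimum consumption and portfolio rules in a continuous-time model. *J. Econ. Theory* **3**, 373–413.

[8] J. Moser (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* **20**, 265–315.

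[9] T. Sauer, J. A. Yorke and M. Casdagli (1991). Embedology. *J. Stat. Phys.* **65**, 579–616. (The dimension count in Remark 2.3 follows their method.)

[10] H. van Zanten (2007). When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.* **117**, 57–70.

[11] C. D. Wang and P. A. Mykland (2014). The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* **109**, 197–215.

[12] J. Xiong and Z. Yang (2004). Optimal investment strategy under saving/borrowing rates spread with partial information. WIAS Preprint No. 908.
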